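# Bayesian Strategy-Proof Facility Location via a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhang (2023) show that the Lugosi-Mendelson median is an approximately group strategy-proof facility location mechanism for i.i.d. agents with finite covariance, and that its social cost is asymptotically optimal under symmetry. Their proof imports a robust sub-Gaussian estimation theorem, whose usual proof needs the bounded differences inequality, symmetrization, and the Ledoux-Talagrand contraction principle. We give a self-contained proof that uses none of these tools.

(i) We derive the estimation theorem from Markov's inequality and one union bound, after choosing a maximal subset of the buckets as in the analysis of the perceptron.

(ii) We recover the incentive guarantees with the same dimension-free radius and better constants.

(iii) We bound the social cost by a first-order inequality, with no appeal to convergence of the geometric median.

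## 1 INTRODUCTION

In facility location, $n$ agents report points in $\mathbb R^d$, a mechanism places a facility, and each agent pays her true distance to it. The designer wants a small total distance and little incentive to lie. On the line, the median meets both goals exactly (Moulin, 1980). In higher dimensions they conflict in the worst case.

Zampetakis and Zhang (2023), henceforth ZZ, show that the conflict essentially disappears when the agents are drawn independently from a symmetric distribution with mean $\mu$ and covariance $\Sigma$. Their mechanism averages the reports within $k$ buckets. It then returns a point whose projection on every direction is within

$$r=120\left(\sqrt{\frac{\operatorname{Tr}\Sigma}{n}}+\sqrt{\frac{k\|\Sigma\|}{n}}\right)\tag{1.1}$$

of the median of the projected bucket means.

Passing from robustness to incentives takes only the triangle inequality. The difficulty is to show that such a point exists and stays near $\mu$ when some reports are false. One must control all directions at once, with failure probability exponentially small in $k$, without multiplying the trace in (1.1) by $k$. ZZ quote this fact from robust statistics, where it is proved with empirical process theory. This raises a question:

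*Can the mechanism be analyzed at the same radius using only elementary probability?*

### 1.1 Our Contributions

It can. We prove the main theorem of ZZ, their Theorem 1.2, whose formal parts are their Theorems 4.3, 4.4 and 5.2.

**Theorem 1.1** (Informal; see Theorems 4.1 and 5.2)**.** *With probability at least $1-3^{-k}$, no member of any coalition of at most $k/20$ agents gains more than $4r$ from a joint misreport. If true locations have norm at most $\beta$, the expected gain is at most $4r+2\beta\,3^{-k}$. For symmetric distributions, the Lugosi-Mendelson $r$-median has expected excess social cost $O(r)$ per agent.*

For the same $r$, the proof in ZZ gives gain $200r$, coalition size $k/300$ and failure probability $e^{-\Omega(k)}$. Our argument also removes their boundedness and existence hypotheses if the mechanism returns a median of smallest radius (Corollary 5.3).

**The argument.** Suppose many bucket means lie in a halfspace far from $\mu$. Among them, take a maximal set whose centered sum is short. This set must be small, because its members all point the same way. By maximality, adding any of the remaining means increases the squared length of the sum substantially. For a fixed choice of the set, these increases are conditionally independent and each is unlikely. A union bound over index sets therefore replaces the supremum over directions. This is Lemma 3.1.

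**Scope.** The theorems above assert no running time. We neither use nor reprove the polynomial-time algorithms that ZZ cite. Their separate results on several facilities for Gaussian agents are not treated here.

### 1.2 Related Work

**Strategy-proof facility location.** Procaccia and Tennenholtz (2013) introduced approximate mechanism design without money. Gravin and Jia (2025) show that the coordinate-wise median has an approximation ratio bounded independently of $d$. Jia (2026) shows that the best ratio of deterministic strategy-proof mechanisms, uniformly over $n$ and $d$, is $\sqrt{6\sqrt3-8}\approx1.55$. The Bayesian model, the mechanism, and the reduction from robustness to incentives used here are those of ZZ.

**Robust statistics.** The rate (1.1) is due to Lugosi and Mendelson (2019a). Lugosi and Mendelson (2019b) intersect slabs to handle general norms, and also consider the smallest feasible radius. Efficient estimators were given by Hopkins (2020), Cherapanamjeri et al. (2019), Depersin and Lecué (2019) and Lei et al. (2020). The conclusion of our Lemma 3.1 is known, up to constants, at the scale $r$; see Corollary 1 of Cherapanamjeri et al. (2019).

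The shortest earlier proof we know is the one presented by Lerasle (2019, Section 3.4); see also Lugosi and Mendelson (2019c). It replaces an indicator by a Lipschitz function, bounds its mean by Chebyshev's inequality, and concentrates the supremum by bounded differences. It then symmetrizes, applies the contraction principle, and estimates a Rademacher average. Our proof keeps only the Chebyshev step. Other approaches use VC theory, which introduces the dimension in place of the trace (Depersin, 2020), or PAC-Bayesian inequalities with Gaussian perturbations, applied to a different estimator (Catoni and Giulini, 2017).

**Perceptron and sample compression.** We borrow two ideas from learning theory. Comparing a linear lower bound on the norm of a sum with a square-root upper bound is the perceptron argument of Novikoff (1962). Taking a union bound over small subsamples, and testing each against the remaining points, is sample compression (Littlestone and Warmuth, 1986). Graepel et al. (2000) combine the two for large-margin classification. We adapt this combination to unbounded vectors, so that it separates $\operatorname{Tr}\Sigma$ from $\|\Sigma\|$. We are not aware of an earlier use of it for median-of-means.

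## 2 PRELIMINARIES

Norms are Euclidean for vectors and operator norms for matrices. The distribution $\mathcal D$ on $\mathbb R^d$ has mean $\mu$ and finite covariance $\Sigma$. We exclude the trivial case $\Sigma=0$. We write $X=(X_1,\dots,X_n)\sim\mathcal D^n$ for a random profile and $x$ for an arbitrary one.

### 2.1 Mechanism Design

A mechanism is a measurable map $f:(\mathbb R^d)^n\to\mathbb R^d$. Suppose a coalition $K$ has true locations $x_K$ and reports $x'_K$, while the other agents report $X_{-K}$. The *gain* of a member $i\in K$ is

$$G=\|f(x_K,X_{-K})-x_i\|-\|f(x'_K,X_{-K})-x_i\|.$$

**Definition 2.1** (Bayesian group strategy-proofness)**.** *A mechanism is Bayesian $(\varepsilon,q)$-group strategy-proof if $\mathbb E\,G\le\varepsilon$ for all $|K|\le q$, all $x_K,x'_K$ and all $i\in K$. It is Bayesian $(\varepsilon,\delta,q)$-group strategy-proof if, with probability at least $1-\delta$, we have $G\le\varepsilon$ for all these choices simultaneously.*

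The social cost per agent of a facility $y$, and its optimum, are

$$F(y)=\frac1n\sum_{i=1}^n\|X_i-y\|,\qquad F^*=\min_yF(y).$$

### 2.2 The Lugosi-Mendelson Median

As in ZZ, fix a partition of the agents into $k$ buckets of equal size. Let $Z_1(x),\dots,Z_k(x)$ be the bucket means of a profile $x$, and let $M_v(x)$ be the left median of the numbers $\langle Z_j(x),v\rangle$. At least $k/2$ of these numbers are $\ge M_v(x)$, and at least $k/2$ are $\le M_v(x)$.

**Definition 2.2** (LM median)**.** *A point $y$ is an LM $s$-median for $x$ if $|\langle y,v\rangle-M_v(x)|\le s$ for every unit vector $v$.*

> **Algorithm 1: LM-MEDIAN (ZZ).** Given reports $x$, return any LM $r$-median for $x$, with $r$ as in (1.1). If there is none, return any point of the convex hull of the reports.

Our results hold for every measurable way of making these choices.

## 3 ROBUSTNESS FROM A UNION BOUND

We first show that a halfspace far from the mean is unlikely to contain many of the bucket means, even if it is chosen after seeing them.

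**Lemma 3.1** (far halfspaces)**.** *Let $Y_1,\dots,Y_k$ be independent random vectors with $\mathbb E\|Y_j\|^2\le\tau$ and $\mathbb E\langle Y_j,w\rangle^2\le\sigma^2\|w\|^2$ for all $w$. Let $s>0$ and $0<t<m$ be real numbers such that*

$$p:=\frac{16\sigma^2+2\tau/t}{s^2}\le1.$$

*Then the probability that some unit vector $v$ satisfies $\langle Y_j,v\rangle>s$ for at least $m$ indices $j$ is at most $3^kp^{\lceil m-t\rceil}$.*

*Proof.* Write $S_A=\sum_{j\in A}Y_j$. Suppose such a $v$ exists, and let $I=\{j:\langle Y_j,v\rangle>s\}$. Choose an inclusion-maximal $A\subseteq I$ with

$$\|S_A\|^2\le ts^2|A|.\tag{3.1}$$

This is possible because the empty set satisfies (3.1). Since $s|A|\le\langle S_A,v\rangle\le\|S_A\|$, inequality (3.1) gives $|A|\le t$, and then $\|S_A\|\le ts$.

Put $B=I\setminus A$, so that $|B|\ge m-t$. For each $j\in B$, maximality gives $\|S_A+Y_j\|^2>ts^2(|A|+1)\ge\|S_A\|^2+ts^2$. Thus

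$$\|S_A\|\le ts\qquad\text{and}\qquad2\langle S_A,Y_j\rangle+\|Y_j\|^2>ts^2\quad\text{for all }j\in B.\tag{3.2}$$

The direction $v$ does not appear in (3.2).

Now fix deterministic disjoint sets $A,B\subseteq\{1,\dots,k\}$ with $|B|\ge m-t$. Condition on $(Y_j)_{j\in A}$, and suppose that $w=S_A$ has norm at most $ts$. For $j\in B$, the second inequality in (3.2) requires $\langle w,Y_j\rangle>ts^2/4$ or $\|Y_j\|^2>ts^2/2$. By Markov's inequality applied to $\langle w,Y_j\rangle^2$ and to $\|Y_j\|^2$, this has probability at most

$$\frac{\sigma^2(ts)^2}{(ts^2/4)^2}+\frac{\tau}{ts^2/2}=p.$$

By independence, (3.2) has probability at most $p^{|B|}\le p^{\lceil m-t\rceil}$. There are at most $3^k$ disjoint pairs $(A,B)$, and a union bound finishes the proof. □

Call a profile $x$ a *corruption* of $X$ if the two differ in at most $k/20$ entries. The changed entries and their positions may depend on $X$.

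**Lemma 3.2** (robustness of the LM median)**.** *There is a random variable $R=R(X)\ge r$ with*

$$\Pr(R>r)\le3^{-k},\qquad\mathbb E\,R\le4r/3,$$

*such that for every corruption $x$ of $X$, the point $\mu$ is an LM $R$-median for $x$, and every LM $R$-median for $x$ is within $2R$ of $\mu$.*

*Proof.* Let $Y_j=Z_j(X)-\mu$. Let $\rho$ be the maximum, over unit vectors $v$, of the $\lceil9k/20\rceil$-th largest of the numbers $\langle Y_j,v\rangle$. Set $R=\max(\rho,r)$.

The $Y_j$ are independent and centered, with covariance $k\Sigma/n$. For $s\ge r$, apply Lemma 3.1 with $\tau=k\operatorname{Tr}\Sigma/n$, $\sigma^2=k\|\Sigma\|/n$, $m=9k/20$ and $t=k/20$. By (1.1),

$$p=\frac{16k\|\Sigma\|+40\operatorname{Tr}\Sigma}{ns^2}\le\frac{r^2}{360s^2}\le3^{-5}(r/s)^2.$$

The exponent $\lceil m-t\rceil$ is at least $2k/5$ and at least $1$, so

$$\Pr(R>s)\le3^k\cdot3^{-2k}(r/s)^2=3^{-k}(r/s)^2.$$

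Taking $s=r$ gives the probability bound. Integrating over $s\ge r$ gives $\mathbb E\,R\le r+3^{-k}r\le4r/3$.

Let $x$ be a corruption and $v$ a unit vector. Fewer than $9k/20$ indices have $\langle Y_j,v\rangle>R$, and at most $k/20$ buckets are changed. So fewer than $k/2$ indices have $\langle Z_j(x)-\mu,v\rangle>R$. The same holds for $-v$, and hence $|M_v(x)-\langle\mu,v\rangle|\le R$. Thus $\mu$ is an LM $R$-median. If $y$ is another, then $\langle y-\mu,v\rangle\le2R$ for every unit $v$, which means $\|y-\mu\|\le2R$. □

## 4 STRATEGY-PROOFNESS OF THE MECHANISM

For any mechanism, the triangle inequality gives

$$G\le\|f(x_K,X_{-K})-\mu\|+\|f(x'_K,X_{-K})-\mu\|.\tag{4.1}$$

An estimator whose error is at most $g$ under $q$ outliers therefore allows gain at most $2g$ to coalitions of size $q$. This is the general reduction of ZZ (their Theorems 1.1, 4.5 and 4.6), with their proof. We combine it with Lemma 3.2.

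**Theorem 4.1** (incentives)**.** *Let $q=\lfloor k/20\rfloor$.*

*(a) Algorithm 1 is Bayesian $(4r,3^{-k},q)$-group strategy-proof.*

*(b) Suppose the support of $\mathcal D$ and the coalition's true locations lie in $\{y:\|y\|\le\beta\}$. Then Algorithm 1 is Bayesian $(4r+2\beta\,3^{-k},q)$-group strategy-proof. In particular, the expected gain is $O(r)$ whenever $\beta\le e^k\cdot O(r)$.*

In proving their version of (b), ZZ take both true and false locations from the support of $\mathcal D$. Here the false reports are unrestricted.

*Proof.* Both profiles in (4.1) are corruptions of $X$. If $R=r$, Lemma 3.2 shows that each has an LM $r$-median and that both outputs are within $2r$ of $\mu$. So $G\le4r$ for all coalitions and reports at once, which proves (a).

For (b), let $y$ be the output on the truthful profile. Either $y$ is in the convex hull of that profile, or $\langle y,v\rangle\le M_v+r\le\beta+r$ for every unit $v$. In both cases $\|y\|\le\beta+r$, so $G\le\|y-x_i\|\le2\beta+r$. Together with the first paragraph, this gives $G\le4r+2\beta\,\mathbf 1_{\{R>r\}}$. Now take expectations. □

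## 5 SOCIAL COST OF THE MECHANISM

Call $\mathcal D$ *symmetric* if $X_1-\mu$ and $\mu-X_1$ have the same law. ZZ observe that symmetry makes the expected gradient of $F$ vanish at $\mu$, and argue that the geometric median converges to $\mu$. We use their observation to compare the costs directly. This gives a rate and does not need the minimizer to be unique.

**Lemma 5.1.** *If $\mathcal D$ is symmetric, then $\mathbb E[F(\mu)-F^*]\le2\sqrt{\operatorname{Tr}\Sigma/n}\le r/60$.*

*Proof.* Let $u_i=(X_i-\mu)/\|X_i-\mu\|$, with $u_i=0$ if $X_i=\mu$, and let $\bar u$ be their average. A minimizer $y$ of $F$ satisfies $\|y-\mu\|\le F(y)+F(\mu)\le2F(\mu)$. Therefore

$$F^*\ge\frac1n\sum_i\langle u_i,X_i-y\rangle=F(\mu)-\langle\bar u,y-\mu\rangle\ge F(\mu)-2\|\bar u\|F(\mu).$$

The $u_i$ are independent, and centered by symmetry, so $\mathbb E\|\bar u\|^2\le1/n$. Also $\mathbb E\,F(\mu)^2\le\mathbb E\|X_1-\mu\|^2=\operatorname{Tr}\Sigma$. The Cauchy-Schwarz inequality gives the claim. □

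Theorem 5.2 of ZZ assumes that an LM $r$-median for $X$ exists. Call this event $\mathcal E$. By Lemma 3.2, $\Pr(\mathcal E)\ge1-3^{-k}\ge2/3$.

**Theorem 5.2** (social cost)**.** *If $\mathcal D$ is symmetric, the output $\widehat\mu$ of Algorithm 1 on $X$ satisfies*

$$\mathbb E\,[F(\widehat\mu)-F^*\mid\mathcal E]\le5r.$$

*The bound tends to $0$ for fixed $k$ and $\operatorname{Tr}\Sigma=o(n)$, even if $\mathcal D$ and $d$ vary with $n$. For fixed $\mathcal D$ and $k=o(n)$, the ratio $F(\widehat\mu)/F^*$ also tends to $1$ in probability, conditionally on $\mathcal E$.*

*Proof.* On $\mathcal E$, the output is an LM $r$-median and hence an LM $R$-median, so $\|\widehat\mu-\mu\|\le2R$. Since $F$ is $1$-Lipschitz,

$$F(\widehat\mu)-F^*\le2R+F(\mu)-F^*.\tag{5.1}$$

The right side is nonnegative and has expectation at most $8r/3+r/60\le3r$. Dividing by $\Pr(\mathcal E)$ gives the bound.

In both asymptotic regimes $r\to0$, since $\|\Sigma\|\le\operatorname{Tr}\Sigma$. For fixed $\mathcal D$, Chebyshev's inequality shows that $F(\mu)$ tends in probability to $\mathbb E\|X_1-\mu\|>0$. By Lemma 5.1, so does $F^*$. This remains true conditionally on $\mathcal E$, because $\Pr(\mathcal E)\ge2/3$, and the claim about the ratio follows. □

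This completes the proof of Theorem 1.1. The bound $\beta$ and the event $\mathcal E$ were needed only because Algorithm 1 has an arbitrary fallback. Consider instead a mechanism that returns an LM $s$-median with $s$ as small as possible. Such a point exists, because $y\mapsto\sup_{\|v\|=1}|\langle y,v\rangle-M_v(x)|$ is continuous and tends to infinity with $\|y\|$. This mechanism needs no knowledge of $\Sigma$.

**Corollary 5.3** (smallest radius)**.** *For every $\mathcal D$ with finite covariance, this mechanism is Bayesian $(4r,3^{-k},q)$- and $(6r,q)$-group strategy-proof, where $q=\lfloor k/20\rfloor$. If $\mathcal D$ is symmetric, its output satisfies $\mathbb E[F(\widehat\mu)-F^*]\le3r$.*

*Proof.* On every corruption of $X$, the point $\mu$ is an LM $R$-median. The output is then one too, so it lies within $2R$ of $\mu$. Hence (4.1) gives $G\le4R$, and (5.1) holds without conditioning. Apply Lemmas 3.2 and 5.1. □

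## 6 CONCLUSION

The incentive and cost guarantees of the Lugosi-Mendelson mechanism need no empirical process theory. A direction in which many bucket means are far from $\mu$ can be replaced by a sum of a few of them, and there are few enough such sums for a union bound. Two questions remain.

- Lemma 3.1 uses Euclidean geometry to expand $\|S_A+Y_j\|^2$. For which other norms does the same choice of $A$ give sharp bounds?
- The set $A$ is used only in the analysis, and it depends on $\mu$. Can a similar greedy choice simplify the known polynomial-time estimators?
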